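# A preconditioned implicit-explicit algorithm with extrapolation before every sweep and a sharp order barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit-explicit multistep algorithms for nonconvex minimization become cheap when each implicit solve is replaced by a few preconditioned sweeps without error control. We determine how many sweeps are needed to keep the order of the time discretization. The preconditioner is only assumed to be symmetric and to dominate the system matrix.

We propose to extrapolate before every sweep, using the increment that the same sweep made in the previous step. For a convex, possibly nonsmooth, implicit part and an $L$-smooth explicit part, the algorithm converges on level-bounded Kurdyka–Łojasiewicz energies, under a step size bound independent of the preconditioner. For a quadratic implicit part, a gradient flow that is smooth in time, and suitable coefficients and starting values, $m$ sweeps give order $m$. This holds uniformly in the stiffness and for every fixed contraction factor below one.

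Conversely, no linear scheme with fixed coefficients that uses $m$ sweeps per step and is stable for all such preconditioners has order above $m$. In this class, third order takes exactly three sweeps. If the scheme must also be power bounded for all nonsymmetric contractive sweeps, then no positive order is possible.

**MSC codes.** 65K10, 65F08, 65L06, 65L20, 90C26

## 1. Introduction

Consider the composite minimization problem
$$
\min_{x\in X}\;E(x)=H(x)+F(x) \tag{1.1}
$$
on a finite-dimensional real Hilbert space $X$. Throughout, $H$ is proper, closed and convex, and $f=\nabla F$ is $L$-Lipschitz. Algorithms for (1.1) can be obtained by discretizing the gradient flow $u'+\partial H(u)+f(u)\ni0$ implicitly in $H$ and explicitly in $F$.

Write $Dv^n=v^n-v^{n-1}$ and $d^n=Dx^n$. We consider implicit-explicit (IMEX) methods [1] of order $p$ with step size $\tau$, of the form
$$
0\in\frac1\tau Rd^n+\partial H(x^n)+\hat f^n,\qquad
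Rd^n=\sum_{i=0}^k r_id^{n-i},\qquad
\hat f^n=f(x^n)-D^pf(x^n). \tag{1.2}
$$
The vector $\hat f^n$ depends only on $x^{n-1},\dots,x^{n-p}$. The third-order backward differentiation formula (BDF3) has $p=3$ and $(r_0,r_1,r_2)=(\frac{11}6,-\frac76,\frac13)$. The solution of (1.2) is the minimizer of
$$
\Phi^n(x)=H(x)+\frac{r_0}{2\tau}\|x-x^{n-1}\|^2+\Big\langle \hat f^n+\frac1\tau\sum_{i=1}^kr_id^{n-i},\,x\Big\rangle .
$$

Wu and Sun [20] combine BDF3 with extrapolation [19] and preconditioning [6, 8]. With $\tau=11\delta t/12$, their step reads
$$
y^n=x^{n-1}+\beta_nd^{n-1},\qquad
x^n=\arg\min_x\Big\{\Phi^n(x)+\frac12\|x-y^n\|_M^2\Big\}, \tag{1.3}
$$
where $M$ is symmetric positive semidefinite and $\|v\|_M^2=\langle Mv,v\rangle$. For quadratic $H$, this covers any fixed number of symmetric Gauss–Seidel or suitably damped Jacobi sweeps started at $y^n$. They prove convergence to a critical point under a Kurdyka–Łojasiewicz (KL) assumption, for $\sup\beta_n<1$ and $\delta t<8/(77L)$. No bound on the contraction factor $\kappa<1$ of a sweep is needed.

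The step (1.3) does not keep the third order of the formula. For fixed $\kappa>0$ and constant $\beta<1$, it need not approximate the gradient flow at all as $\tau\to0$. A cubic predictor restores third-order consistency, but it is unstable on stiff problems unless the sweeps together reduce the error by a factor of at least five (Section 4.1). This raises the question studied here: *can a fixed number of sweeps give both stability and high order for every $\kappa<1$, and how many are needed?*

We propose to give each of $m$ sweeps its own extrapolation. Starting from $x^{n,0}=x^{n-1}$, set for $j=1,\dots,m$
$$
\begin{aligned}
y^{n,j}&=x^{n,j-1}+\beta_nd_j^{n-1},\\
x^{n,j}&=\arg\min_x\Big\{\Phi^n(x)+\frac12\|x-y^{n,j}\|_M^2\Big\},\\
d_j^n&=x^{n,j}-x^{n,j-1},
\end{aligned} \tag{1.4}
$$
and put $x^n=x^{n,m}$. This is (1.3) when $m=1$ and (1.2) when $M=0$. It stores $m$ additional vectors and evaluates $f$ once per step.

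To see the idea, let $H$ be quadratic, let $\beta_n=1$, and let $K$ be the iteration matrix of a sweep. The errors $z_j^n=x^{n,j}-\arg\min\Phi^n$ satisfy
$$
z_j^n=K\big(z_j^{n-1}+Dz_{j-1}^n\big).
$$
Each sweep is driven by the time difference of the error of the preceding sweep. It should therefore gain a factor $\tau$ even when $K$ is not small.

The closest earlier work is the theory of incomplete iteration of Douglas, Dupont and Ewing [9] and of Bramble, Pasciak, Sammon and Thomée [5]. There the order is kept if enough iterations are made, and the required number depends on the preconditioner. Rosales, Seibold, Shirokoff and Zhou [16] obtain unconditionally stable high-order schemes for linear problems with one simplified solve per step. Their coefficients are chosen from spectral information on the splitting. Rodrigues [15] keeps the classical order for any number of iterations, with a stable step size that depends on the solver. Energy laws with exact solves are given in [4, 12, 13, 14]. Applying a filter repeatedly to its own residual is Tukey's twicing [17], and a gain of one order per sweep is familiar from deferred correction [11].

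Our contributions are the following. The first two concern the admissible formulas of Definition 2, which include BDF3 and exist for every order.

1. **Global convergence (Theorem 1).** For possibly nonsmooth $H$ and level-bounded KL energies, (1.4) converges to a critical point. The step size bound does not involve $H$ or $M$.

2. **Full order (Theorem 2).** For quadratic $H$, $\beta_n=1$, a flow that is smooth in time and the starting values (2.8), the error is
$$
O\Big(\tau^p+\Big(\frac{\kappa\,\tau}{1-\kappa}\Big)^m\Big)
$$
on bounded time intervals. The stiffness enters only through norms of time derivatives of the flow. The preconditioner need not commute with the system matrix, and the algorithm does not use $\kappa$.

3. **A matching barrier (Theorem 3).** Among linear schemes with fixed coefficients and $m$ sweeps per step that are stable for every $M\succeq0$, neither the order $m$ nor the growth of the error as $\kappa\to1$ can be improved. The classical barriers [7, 18] bound the order under stability for all dissipative linear equations. This one bounds it under stability for all preconditioners.

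4. **The role of symmetry (Theorem 4).** A scheme of this kind that is power bounded for all nonsymmetric contractive sweeps fails to converge to the flow for all but finitely many scalar preconditioners.

Section 2 presents the algorithm and proves its convergence and accuracy. Section 3 proves the barriers. Section 4 gives examples, and Section 5 concludes.

## 2. Convergence analysis of the proposed algorithm

### 2.1. Preliminary

We write $\partial E=\partial H+f$ and call $x$ critical if $0\in\partial E(x)$.

**Definition 1 (KL property [2, 3]).** The function $E$ is a KL function if each critical point $\bar x$ has a neighborhood $\mathcal O$, a number $\epsilon>0$ and a continuous concave function $\psi:[0,\epsilon)\to[0,\infty)$ with the following properties: $\psi(0)=0$, $\psi$ is $C^1$ with $\psi'>0$ on $(0,\epsilon)$, and
$$
\psi'(E(x)-E(\bar x))\operatorname{dist}(0,\partial E(x))\ge1
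$$
whenever $x\in\mathcal O$ and $0<E(x)-E(\bar x)<\epsilon$.

If a KL function is constant on a compact set of critical points, then one pair $(\epsilon,\psi)$ serves on a neighborhood of the whole set [3, Lemma 6].

We identify a formula with its real polynomial $R(z)=\sum_{i=0}^kr_iz^i$. Adding zero coefficients if necessary, we assume $k\ge p$.

**Definition 2.** The formula $R$ has order $p\ge1$ if $(1-e^{-t})R(e^{-t})=t+O(t^{p+1})$. It is *admissible for $m$ sweeps* if $r_0>0$ and
$$
\gamma:=\rho-\frac{m-1}{2m}\,r_0>0,\qquad\text{where }\rho:=\min_{|z|=1}\operatorname{Re}R(z).
$$

**Lemma 1.** *BDF1, BDF2 and BDF3 are admissible for every $m$, and BDF4 is admissible for $m\le4$. For every $p$ there is a formula of order $p$ that is admissible for every $m$.*

*Proof.* BDF1 and BDF2 have $\rho=1$, with $r_0=1$ and $r_0=3/2$ respectively. Let $|z|=1$ and $c=\operatorname{Re}z$. For BDF3,
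$$
\operatorname{Re}R(z)=\frac{95}{96}+\frac23\Big(c-\frac78\Big)^2,\qquad\text{so}\qquad\gamma=\frac7{96}+\frac{11}{12m}.
$$
For BDF4 we have $12R(z)=25-23z+13z^2-3z^3$. With $y=c-\frac13\le\frac23$,
$$
12\operatorname{Re}R(z)=\frac{88}9-\frac23y+(14-12y)y^2\ge\frac{88}9-\frac1{54}>\frac{75}8=12\cdot\frac38\,r_0 .
$$

For general $p$, put $J=4^p$ and $t(w)=-J^{-1}\log(1-w)$, and expand
$$
\frac{t(w)}{1-e^{-t(w)}}=1+\sum_{i\ge1}\chi_iw^i .
$$
We have $|t(w)|\le1/J$ for $|w|\le1/2$, and $|t/(1-e^{-t})-1|\le|t|$ for $|t|\le1$. Cauchy's estimate gives $|\chi_i|\le2^i/J$. Define
$$
R(z)=1+\sum_{i=1}^{p-1}\chi_i(1-z^J)^i .
$$
Taking $w=1-e^{-Jt}$ shows that $R$ has order $p$. The absolute values of the coefficients of $R-1$ sum to at most $\sum_{i=1}^{p-1}4^i/J<1/3$. Hence $r_0>0$ and
$$
\gamma\ge\frac{r_0}2-\sum_{i\ge1}|r_i|\ge\frac12-\frac13>0.\qquad\square
$$

The next lemma adapts the usual discrete gradient structure of multistep formulas [4, 12] to an increment split into $m$ parts. The constant $95/96$ for BDF3 is due to Pierre [12].

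**Lemma 2.** *Let $R$ be admissible for $m$ sweeps. There is a nonnegative quadratic form $G^n(v)$ in $v^n,\dots,v^{n-k+1}$, with coefficients depending only on $R$, that has the following property. For every sequence $v$ in $X$, every decomposition $v^n=v_1+\dots+v_m$ and every $\theta\in[0,\gamma)$,*
$$
\langle Rv^n,v^n\rangle-\frac{r_0}2\|v^n\|^2+\frac{r_0}2\sum_j\|v_j\|^2
\ \ge\ DG^n(v)+\theta\|v^n\|^2+c_\theta\sum_j\|v_j\|^2, \tag{2.1}
$$
*where $c_\theta=\min\{m(\gamma-\theta),\,r_0/2\}>0$.*

*Proof.* By the Fejér–Riesz theorem, $\operatorname{Re}R(z)-\rho=|g(z)|^2$ on $|z|=1$ for a real polynomial $g(z)=\sum_{i=0}^kg_iz^i$. Define
$$
G^n(v)=\sum_{l=1}^k\Big\|\sum_{i=l}^kg_iv^{n+l-i}\Big\|^2 .
$$
Only finitely many terms of $v$ occur in (2.1), so we may assume that $v^l=0$ for all sufficiently negative $l$. Parseval's identity for the sequence cut off after index $n$ gives
$$
\sum_{l\le n}\big(\langle Rv^l,v^l\rangle-\rho\|v^l\|^2\big)=\sum_{l\le n}\Big\|\sum_ig_iv^{l-i}\Big\|^2+G^n(v).
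$$
Subtracting the same identity for $n-1$ yields $\langle Rv^n,v^n\rangle\ge DG^n(v)+\rho\|v^n\|^2$. The left side of (2.1) is therefore at least
$$
DG^n(v)+\gamma\|v^n\|^2+\frac{r_0}2\Big(\sum_j\|v_j\|^2-\frac1m\|v^n\|^2\Big).
$$
The bracket is nonnegative. Now use $r_0/2\ge c_\theta$ and $\gamma\ge\theta+c_\theta/m$. $\square$

We recall how the weight $M$ represents a preconditioner; see [6] and [20, Proposition 1]. Suppose that
$$
H(x)=\tfrac12\langle Ax,x\rangle-\langle h,x\rangle,\qquad A=A^*\succeq0. \tag{2.2}
$$
Put $T=\frac{r_0}\tau I+A$ and $\mathbb M=T+M$. Then $\nabla\Phi^n(x)=Tx-h^n$ for a known vector $h^n$, and the minimization in (1.4) is the sweep
$$
x^{n,j}=y^{n,j}+\mathbb M^{-1}(h^n-Ty^{n,j}). \tag{2.3}
$$
A symmetric preconditioner $\mathbb M\succeq T$ is called *feasible*. The operator $N=T^{-1}M$ is self-adjoint and positive semidefinite in the $T$-inner product. The iteration matrix is $K=I-\mathbb M^{-1}T=(I+N)^{-1}N$. Thus
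$$
\kappa:=\|K\|_T<1,\qquad \omega:=\|N\|_T=\frac\kappa{1-\kappa}\le\frac{\tau\|M\|}{r_0}. \tag{2.4}
$$
Conversely, every stationary iteration whose matrix $K$ is $T$-self-adjoint with spectrum in $[0,1)$ has this form, with $M=TK(I-K)^{-1}$. The operator $M$ is never formed.

> **Algorithm 1 (IMEX method with extrapolation before every sweep).**
>
> 1. Choose $m\ge1$, a formula $R$ of order $p$ that is admissible for $m$ sweeps, $\tau>0$, $M=M^*\succeq0$ and $\{\beta_n\}\subset[0,1]$. Put $\ell=\max\{k,m\}$.
> 2. Choose $x^{-\ell},\dots,x^0$ with $x^0\in\operatorname{dom}H$, and choose $d_1^0,\dots,d_m^0$. Set $n=1$.
> 3. Set $x^{n,0}=x^{n-1}$ and perform (1.4) for $j=1,\dots,m$. For quadratic $H$, use (2.3).
> 4. Set $x^n=x^{n,m}$, increase $n$ by one and return to Step 3.

For $n\ge1$ we have $d^n=\sum_jd_j^n$.

### 2.2. Global convergence

In this subsection $H$ may be nonsmooth and the starting values are arbitrary. We first show that the extrapolation terms telescope separately for each sweep, as they do for a single sweep in [19, 20].

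**Proposition 1.** *For $n\ge1$, Algorithm 1 satisfies*
$$
\Phi^n(x^n)-\Phi^n(x^{n-1})+\frac{r_0}{2\tau}\sum_j\|d_j^n\|^2+\frac12D\sum_j\|d_j^n\|_M^2\le0 .
$$

*Proof.* The optimality condition in (1.4) is
$$
-M(d_j^n-\beta_nd_j^{n-1})\in\partial\Phi^n(x^{n,j}). \tag{2.5}
$$
Since $\Phi^n$ is strongly convex with modulus $r_0/\tau$,
$$
\Phi^n(x^{n,j-1})\ge\Phi^n(x^{n,j})+\langle M(d_j^n-\beta_nd_j^{n-1}),d_j^n\rangle+\frac{r_0}{2\tau}\|d_j^n\|^2 .
$$
The inner product is at least $\frac12\|d_j^n\|_M^2-\frac12\|d_j^{n-1}\|_M^2$, because $0\le\beta_n\le1$. Sum over $j$. $\square$

Define $\nu_n=(\sum_j\|d_j^n\|^2)^{1/2}$ and
$$
V^n=\frac L2\sum_{i=1}^{p-1}\binom{p-1}i\sum_{l=0}^{i-1}\|d^{n-l}\|^2,\qquad
Q^n=\frac1\tau G^n(d)+V^n+\frac12\sum_j\|d_j^n\|_M^2 .
$$
The modified energy is $\mathcal A^n=E(x^n)+Q^n$, and $Q^n\ge0$.

**Lemma 3.** *Suppose that*
$$
\theta:=\tfrac12(2^p-1)\tau L<\gamma. \tag{2.6}
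$$
*Then $\mathcal A^n+(c_\theta/\tau)\nu_n^2\le\mathcal A^{n-1}$ for all $n\ge1$. In particular, $\sum_n\nu_n^2<\infty$ if $E$ is bounded below.*

*Proof.* By the definition of $\Phi^n$,
$$
\Phi^n(x^n)-\Phi^n(x^{n-1})=DH(x^n)+\langle\hat f^n,d^n\rangle+\frac1\tau\Big(\langle Rd^n,d^n\rangle-\frac{r_0}2\|d^n\|^2\Big).
$$
Also,
$$
\hat f^n-f(x^{n-1})=\sum_{i=1}^{p-1}(-1)^{i+1}\binom{p-1}iDf(x^{n-i}).
$$
The descent lemma and Young's inequality therefore give
$$
\begin{aligned}
DF(x^n)-\langle\hat f^n,d^n\rangle
&\le\frac L2\|d^n\|^2+\frac L2\sum_{i=1}^{p-1}\binom{p-1}i\big(\|d^n\|^2+\|d^{n-i}\|^2\big)\\
&=\frac\theta\tau\|d^n\|^2-DV^n .
\end{aligned}
$$
Add this to the inequality of Proposition 1 and apply (2.1) with $v_j=d_j^n$. $\square$

For BDF3 with three sweeps, $\gamma=109/288$ and (2.6) reads $\delta t<109/(924L)$. This contains the range $\delta t<8/(77L)$ of [20].

**Theorem 1 (Global convergence).** *Let $E$ be level-bounded and let (2.6) hold. For every $M\succeq0$, Algorithm 1 has the following properties.*

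*(i) The sequence $\{x^n\}$ is bounded, $\operatorname{dist}(0,\partial E(x^n))\to0$, and every cluster point is critical.*

*(ii) If $E$ is a KL function, then $\sum_n\|x^n-x^{n-1}\|<\infty$ and $\{x^n\}$ converges to a critical point.*

*Proof.* (i) A proper closed level-bounded function is bounded below. By Lemma 3, $\mathcal A^n$ decreases to a limit $E_*$ and $\nu_n\to0$. The sequence $\{x^n\}$ is bounded because $E(x^n)\le\mathcal A^0$.

For $n>k$ put $s_n=\nu_n+\dots+\nu_{n-k}$. Condition (2.5) with $j=m$ gives
$$
-M(d_m^n-\beta_nd_m^{n-1})-\frac1\tau Rd^n+D^pf(x^n)\in\partial E(x^n).
$$
Since $\|d^l\|\le\sqrt m\,\nu_l$ for $l\ge1$, there is a constant $C$ independent of $n$ with
$$
\operatorname{dist}(0,\partial E(x^n))\le Cs_n,\qquad 2Q^n\le C^2s_n^2 .
$$
Hence the distance tends to zero and $E(x^n)\to E_*$. Every cluster point is critical, since the graph of $\partial H$ is closed and $f$ is continuous.

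(ii) We follow the standard KL argument [2, 3]. By (i), there are bounded subgradients $w^n\in\partial H(x^n)$. Let $\bar x$ be a cluster point. The inequality $H(\bar x)\ge H(x^n)+\langle w^n,\bar x-x^n\rangle$ and lower semicontinuity give $E(\bar x)=E_*$. Thus one function $\psi$ serves near the whole compact set of cluster points.

Put $\Delta_n=\mathcal A^n-E_*$. If some $\Delta_n$ is zero, all later increments vanish by Lemma 3. Otherwise, for large $n$, one of two cases occurs.

- If $Q^n\ge\Delta_n/2$, then $Cs_n\Delta_n^{-1/2}\ge1$.
- If $Q^n<\Delta_n/2$, then $E(x^n)-E_*>\Delta_n/2$. The KL inequality and the concavity of $\psi$ give $Cs_n\psi'(\Delta_n/2)\ge1$.

In both cases the concave function $\varphi(t)=2\psi(t/2)+2\sqrt t$ satisfies $Cs_n\varphi'(\Delta_n)\ge1$. Therefore
$$
\frac{c_\theta}\tau\nu_{n+1}^2\le\Delta_n-\Delta_{n+1}\le Cs_n\big(\varphi(\Delta_n)-\varphi(\Delta_{n+1})\big).
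$$
Taking square roots and using Young's inequality, we obtain
$$
\nu_{n+1}\le\frac{s_n}{2(k+1)}+C'\big(\varphi(\Delta_n)-\varphi(\Delta_{n+1})\big).
$$
Each $\nu_l$ occurs in at most $k+1$ of the sums $s_n$. Summing over a finite range and absorbing the first term on the right shows that the partial sums of $\sum\nu_n$ are bounded. Thus $\sum\|d^n\|<\infty$, and the limit is critical by (i). $\square$

### 2.3. Order of accuracy

We now assume (2.2) and take $\beta_n=1$. To compare the algorithm with a smooth trajectory, we need to know how an increment of that trajectory is shared among the sweeps. The following polynomials describe this.

**Lemma 4.** *There are real polynomials $\pi_1,\dots,\pi_m$ of degree less than $m$, and constants $\lambda_1,\dots,\lambda_m$, such that*
$$
\sum_{j=1}^m\pi_j(\sigma)=1,\qquad \sigma\pi_j(\sigma)-\sum_{i>j}\pi_i(\sigma)=\lambda_j\sigma^m . \tag{2.7}
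$$

*Proof.* Put $Z(\sigma)=(1+\sigma)^m-\sigma^m$ and $\phi_j=\sigma^{j-1}(1+\sigma)^{m-j}/Z$. Note that $Z(0)=1$. For $0\le j\le m$, telescoping gives
$$
\sum_{i=j+1}^m\sigma^{i-1}(1+\sigma)^{m-i}=\sigma^j(1+\sigma)^{m-j}-\sigma^m .
$$
Hence $\sum_j\phi_j=1$ and $\sigma\phi_j-\sum_{i>j}\phi_i=\sigma^m/Z$. Let $\pi_j$ be the Taylor polynomial of $\phi_j$ at zero of degree $m-1$. The first identity in (2.7) follows at once. The left side of the second has degree at most $m$ and is $O(\sigma^m)$. $\square$

For $m=3$ these polynomials are $\pi_1=1-\sigma+\sigma^2$, $\pi_2=\sigma-2\sigma^2$ and $\pi_3=\sigma^2$. Below, $\sigma$ is replaced by the operator $ND$ acting on sequences.

**Theorem 2 (Full order).** *Let $H$ be given by (2.2) and let $\beta_n=1$. Let $u\in W^{\max\{p,m\}+1,\infty}(-\ell\tau,t_*;X)$ satisfy*
$$
u'+Au-h+f(u)=0\quad\text{on }[0,t_*],
$$
*and let $f\circ u\in W^{p,\infty}(-\ell\tau,t_*;X)$. Put*
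$$
U_1=\operatorname*{ess\,sup}_t\big(\|u^{(p+1)}\|+\|(f\circ u)^{(p)}\|\big),\qquad
U_2=\operatorname*{ess\,sup}_t\|u^{(m+1)}\|_{I+\tau A}.
$$
*Start Algorithm 1 with*
$$
x^n=u(n\tau)\quad(-\ell\le n\le0),\qquad d_j^0=\pi_j(ND)Dx^0 . \tag{2.8}
$$
*Then, for every feasible preconditioner,*
$$
\max_{0\le n\tau\le t_*}\|x^n-u(n\tau)\|_{I+A}\le C\big(U_1\tau^p+U_2(\omega\tau)^m\big),\qquad\omega=\frac\kappa{1-\kappa}. \tag{2.9}
$$
*The constant $C$ depends only on $R$, $p$, $m$, $L$ and $t_*$. No restriction on $\tau$ is needed.*

*Proof.* We have $\nabla\Phi^n(x^{n,j})=\nabla\Phi^n(x^n)-T\sum_{i>j}d_i^n$. Thus (2.5) becomes
$$
MDd_j^n-T\sum_{i>j}d_i^n+\frac1\tau Rd^n+Ax^n-h+\hat f^n=0 . \tag{2.10}
$$

*Consistency.* Put $u^n=u(n\tau)$ and $\bar d_j^n=\pi_j(ND)Du^n$ for $n\ge0$. Since $M=TN$, (2.7) gives, for $n\ge1$,
$$
\sum_j\bar d_j^n=Du^n,\qquad MD\bar d_j^n-T\sum_{i>j}\bar d_i^n=\lambda_jTN^mD^{m+1}u^n .
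$$
The truncation error of (1.2) is $\xi^n=\tau^{-1}RDu^n-u'(n\tau)-D^pf(u^n)$. Taylor's theorem, (2.4) and $\tau T=r_0I+\tau A$ give
$$
\|\xi^n\|\le CU_1\tau^p,\qquad\|N^mD^{m+1}u^n\|_T\le C\sqrt\tau\,U_2(\omega\tau)^m . \tag{2.11}
$$

Let $e^n=x^n-u^n$, $\epsilon^n=De^n$ and $\epsilon_j^n=d_j^n-\bar d_j^n$. All starting errors vanish, and $\epsilon^n=\sum_j\epsilon_j^n$. Subtraction yields
$$
MD\epsilon_j^n-T\sum_{i>j}\epsilon_i^n+\frac1\tau R\epsilon^n+Ae^n=-\lambda_jTN^mD^{m+1}u^n-\xi^n-\eta^n . \tag{2.12}
$$
Here $\eta^n=(I-D^p)(f(x^n)-f(u^n))$ involves only earlier time levels, so
$$
\|\eta^n\|\le2^pL\max_{l<n}\|e^l\|_{I+A}.
$$

*Stability.* Take the inner product of (2.12) with $\epsilon_j^n$ and sum over $j$. We use
$$
\begin{aligned}
\langle MD\epsilon_j^n,\epsilon_j^n\rangle&\ge\tfrac12D\|\epsilon_j^n\|_M^2,\\
-\sum_j\sum_{i>j}\langle T\epsilon_i^n,\epsilon_j^n\rangle&=\tfrac12\sum_j\|\epsilon_j^n\|_T^2-\tfrac12\|\epsilon^n\|_A^2-\frac{r_0}{2\tau}\|\epsilon^n\|^2,\\
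\langle Ae^n,\epsilon^n\rangle&=\tfrac12D\|e^n\|_A^2+\tfrac12\|\epsilon^n\|_A^2 .
\end{aligned}
$$
The two terms $\frac12\|\epsilon^n\|_A^2$ cancel. The terms carrying the factor $1/\tau$ form the left side of (2.1). Apply that inequality with $\theta=0$, and put $c=c_0/r_0\le1/2$. The tested left side of (2.12) is then at least
$$
D\mathcal E^n+c\sum_j\|\epsilon_j^n\|_T^2,\qquad
\mathcal E^n:=\frac12\|e^n\|_A^2+\frac12\sum_j\|\epsilon_j^n\|_M^2+\frac1\tau G^n(\epsilon).
$$

Put $\Xi=U_1\tau^p+U_2(\omega\tau)^m$. By (2.11) and $\|v\|\le\sqrt{\tau/r_0}\,\|v\|_T$, the tested right side is at most
$$
C\sqrt\tau\Big(\Xi+\max_{l<n}\|e^l\|_{I+A}\Big)\sum_j\|\epsilon_j^n\|_T .
$$
Define $Y^n=\mathcal E^n+\frac c2\sum_{l=1}^n\sum_j\|\epsilon_j^l\|_T^2$. Then $Y^0=0$, and Young's inequality gives
$$
Y^n\le Y^{n-1}+C\tau\Big(\Xi^2+\max_{l<n}\|e^l\|_{I+A}^2\Big).
$$
By the Cauchy–Schwarz inequality,
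$$
\|e^n\|^2\le\frac{mn\tau}{r_0}\sum_{l=1}^n\sum_j\|\epsilon_j^l\|_T^2 .
$$
Hence $\|e^n\|_{I+A}^2\le CY^n$ for $n\tau\le t_*$. It follows that $\bar Y^n=\max_{0\le l\le n}Y^l$ satisfies $\bar Y^n\le(1+C\tau)\bar Y^{n-1}+C\tau\Xi^2$. Gronwall's inequality proves (2.9). $\square$

**Remark 1 (Starting without a solve).** Formula (2.8) contains $T^{-1}$, but the same iterates can be computed without it. Let $q^n$ be the polynomial in $n$ of degree at most $m$ that equals $x^n$ for $-m\le n\le0$. With the Kronecker symbol $\delta_{j1}$, put
$$
\tilde d_j^n=d_j^n-\pi_j(ND)Dq^n+\delta_{j1}Dq^n .
$$
Then $\sum_j\tilde d_j^n=d^n$. Since $D^{m+1}q^n=0$, (2.7) gives
$$
MDd_j^n-T\sum_{i>j}d_i^n=M\big(D\tilde d_j^n-\delta_{j1}D^2q^n\big)-T\sum_{i>j}\tilde d_i^n .
$$
By (2.10), the same sequence $\{x^n\}$ results if we start with the increments $(Dx^0,0,\dots,0)$ and add $D^2q^n$ to $y^{n,1}$ at each step.

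If $p=m$ and $f$ is smooth, one may extend $u$ to negative times by its Taylor polynomial of degree $m$ at zero. Its coefficients follow explicitly from the differential equation. No system with matrix $T$ is then solved at any stage.

## 3. The order barrier

### 3.1. Preliminary

We now consider arbitrary linear schemes for $u'+Au=0$. Fix $r_0>0$, and keep $T=\frac{r_0}\tau I+A$ and $\mathbb M=T+M$. In this section $k$ denotes the number of stored vectors.

**Definition 3.** A *linear $m$-sweep scheme* stores $k$ vectors and updates them by a fixed finite list of operations of the following kinds:

- linear combinations with real coefficients that do not depend on $n$, $\tau$, $A$ or $\mathbb M$;
- any number of multiplications by $\tau A$ or $\tau\mathbb M$;
- at most $m$ multiplications by $(\tau\mathbb M)^{-1}$.

This allows multistep and multistage formulas, linear predictors of any length, and the reuse of old residuals.

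On $X=\mathbb R$, put $a=\tau A$ and $b=(\tau\mathbb M)^{-1}$. One step is multiplication by a $k\times k$ matrix $S(a,b)$, and feasibility means
$$
a\ge0,\qquad0<b\le\frac1{r_0+a}. \tag{3.1}
$$
Here $\kappa=1-(r_0+a)b$. We call the scheme *robustly stable* if $S(a,b)$ has spectral radius at most one whenever (3.1) holds.

To measure accuracy, take $A=1$, so that $a=\tau$, and define
$$
\operatorname{err}(a,b)=\inf_{v,v'\in\mathbb R^k}\ \max_{0\le n\le1/a}\big|\langle v',S(a,b)^nv\rangle-e^{-na}\big| .
$$
This is the global error on $[0,1]$ with the best possible starting values and the best possible linear output.

Keeping $b$ fixed as $\tau\to0$ is what uniformity in the stiffness requires. For example, take $A=\operatorname{diag}(1,\Lambda)$ with the Richardson preconditioner $\mathbb M=(r_0/\tau+\Lambda)I$, and hold $\tau\Lambda$ fixed. The first component is then the scalar problem with $b=1/(r_0+\tau\Lambda)$.

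Algorithm 1 with constant $\beta_n$ is a linear $m$-sweep scheme, and its matrix is power bounded at every point of (3.1). For $a>0$ this follows from Lemma 3 with $F=0$. For $a=0$ the increments obey a closed linear recursion whose solutions are all square summable, so they decay geometrically. With $\beta_n=1$ and $p=m$, Theorem 2 gives
$$
\operatorname{err}(a,b)\le C(a/b)^m\qquad\text{for all feasible }(a,b)\text{ with }0<a\le1. \tag{3.2}
$$
We will show that (3.2) is optimal. Let $P(\zeta;a,b)=\det(\zeta I-S(a,b))$ and $W(s,a,b)=P(e^s;a,b)$.

**Lemma 5.** *For a robustly stable linear $m$-sweep scheme,*
$$
W(s,a,b)=W_0(s)+\sum_{l=1}^mb^lW_l(s,a),
$$
*where each $W_l$ is a polynomial in $e^s$ and $a$, and $W_0\not\equiv0$ does not depend on $a$.*

*Proof.* Let $v$ be the state and let $y\in\mathbb R^m$ collect the results of the multiplications by $b$. A step has the form
$$
y=b(C_1v+C_2y),\qquad v^+=C_3v+C_4y .
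$$
The entries of the $C_i$ are polynomials in $a$ and $1/b$, and $C_2$ is strictly lower triangular. Since $\det(I-bC_2)=1$,
$$
P(\zeta;a,b)=\det\begin{pmatrix}\zeta I-C_3&-C_4\\-bC_1&I-bC_2\end{pmatrix}.
$$
Thus $P$ is a Laurent polynomial in $b$ with no power above $b^m$.

As a polynomial in $\zeta$, $P$ is monic with all roots in the closed unit disk. Its coefficients are therefore bounded by $2^k$ on (3.1). Letting $b\to0$ for each fixed $a\ge0$ shows that no negative power of $b$ occurs. It also shows that the coefficients of $P(\cdot;a,0)$ are bounded for $a\ge0$. They are polynomials in $a$, so they are constant. $\square$

The next lemma turns information on $W$ into a lower bound on the global error. It allows multiple roots, and so it also excludes any gain from cancellation between several approximations.

**Lemma 6.** *If $S(a,b)$ has spectral radius at most one and $0<a\le1/(6k)$, then*
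$$
\operatorname{err}(a,b)\ge\frac1{e\,(16k)^k}\,\frac{|W(-a,a,b)|}{\max_{|s|\le3a}|W(s,a,b)|}. \tag{3.3}
$$

*Proof.* Let $\zeta_1,\dots,\zeta_k$ be the roots of $P$. Put $\mu=e^{-a}$, $\delta_i=\zeta_i/\mu-1$, and
$$
y_i=\frac1{2k\max\{a,|\delta_i|\}},\qquad n_i=\max\{1,\lfloor y_i\rfloor\}.
$$
Then $n_i\ge y_i/2$ and $\sum_in_i\le1/a$. Either $n_i=1$ or $n_i|\delta_i|\le1/2$. In both cases
$$
|(1+\delta_i)^{n_i}-1|\ge\frac{n_i|\delta_i|}2\ge\frac1{8k}\min\Big\{1,\frac{|\delta_i|}a\Big\}\ge\frac1{8k}\,\frac{|\zeta_i-\mu|}{\max\{a,|\zeta_i-\mu|\}} .
$$
Consider $B(\zeta)=\prod_i(\zeta^{n_i}-\zeta_i^{n_i})=\sum_nB_n\zeta^n$. Since $\mu^{\sum n_i}\ge1/e$,
$$
|B(\mu)|\ge\frac1{e\,(8k)^k}\,\frac{|P(\mu)|}{\prod_i\max\{a,|\zeta_i-\mu|\}} .
$$
By Jensen's formula, the last product is the geometric mean of $|P|$ on the circle $|\zeta-\mu|=a$. This circle lies in $\{e^s:|s|\le3a\}$, so the product is at most $\max_{|s|\le3a}|W(s,a,b)|$.

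The polynomial $B$ is divisible by $P$, so $B(S)=0$. Its degree is at most $1/a$, and $\sum_n|B_n|\le2^k$. For every output $x^n=\langle v',S^nv\rangle$ we obtain
$$
|B(\mu)|=\Big|\sum_nB_n(e^{-na}-x^n)\Big|\le2^k\max_{0\le n\le1/a}|e^{-na}-x^n| .
$$
Combining the two bounds proves (3.3). $\square$

### 3.2. Symmetric preconditioners

The proof of the barrier has two parts. Stability prevents the roots near $\zeta=1$ from decaying at a rate above $O(b)$, so the scheme is inaccurate when $b$ is much smaller than $a$. Since $W$ has degree at most $m$ in $b$, this inaccuracy can shrink by at most $m$ powers of $a$ when $b$ is of order one.

**Theorem 3 (Order barrier).** *Every robustly stable linear $m$-sweep scheme has the following properties.*

*(i) For all $b\in(0,1/r_0)$, with at most $m$ exceptions,*
$$
\liminf_{a\downarrow0}\,a^{-m}\operatorname{err}(a,b)>0 .
$$

*(ii) There are $c,\alpha_0>0$, depending on the scheme, such that*
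$$
\liminf_{b\downarrow0}\,\operatorname{err}(\alpha b,b)\ge c\,\alpha^m\qquad(0<\alpha\le\alpha_0).
$$

*Together with (3.2), this shows that the highest order such a scheme can have for every fixed $b\in(0,1/r_0)$ is exactly $m$.*

In (ii) we have $\tau\to0$ and $\omega\tau\to\alpha/r_0$. The term $(\omega\tau)^m$ in (2.9) is therefore also sharp in its dependence on the preconditioner.

*Proof. Step 1: the small zeros are weakly damped.* Let $J\ge0$ be the order of the zero of $W_0$ at $s=0$. Choose $\varepsilon>0$ such that $W_0$ has no other zero in $|s|\le\varepsilon$.

By Lemma 5, $W=W_0+O(|b|)$ and $\partial_sW=W_0'+O(|b|)$, uniformly for $|s|\le\varepsilon$ and $0\le a\le1$. For small $|b|$, Rouché's theorem gives exactly $J$ zeros $s_1,\dots,s_J$ of $W(\cdot,a,b)$ in this disk. Their sum is
$$
\sum_is_i=\frac1{2\pi\mathrm i}\oint_{|s|=\varepsilon}s\,\frac{\partial_sW}W\,ds=O(|b|),
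$$
because the integral vanishes at $b=0$. For small $b>0$, stability gives $\operatorname{Re}s_i\le0$ for every $i$. Hence there is a constant $C_0\ge0$ with
$$
-C_0b\le\operatorname{Re}s_i\le0\qquad(0\le a\le1,\ b>0\text{ small}). \tag{3.4}
$$

*Step 2: rescaling.* For each $l$ with $W_l\not\equiv0$, let $\Pi_l(s,a)$ be the lowest nonzero homogeneous part of the Taylor series of $W_l$ at $(0,0)$. Let $\nu_l$ be its degree, and put
$$
\nu=\min_l\nu_l,\qquad w=\min_l(\nu_l+l).
$$
Then $\nu\le w\le\nu+m$. As $b\to0$,
$$
b^{-w}W(b\sigma,b\alpha,b)\longrightarrow\Pi(\sigma,\alpha):=\sum_{l:\ \nu_l+l=w}\Pi_l(\sigma,\alpha) \tag{3.5}
$$
locally uniformly. The summands have distinct degrees, all between $\nu$ and $w$. In particular $\Pi\not\equiv0$.

We claim that
$$
\Pi(-\alpha,\alpha)\not\equiv0. \tag{3.6}
$$
Suppose not. Choose a real $\alpha>C_0$ for which $\Pi(\cdot,\alpha)\not\equiv0$; only finitely many $\alpha$ are excluded. By (3.5) and Hurwitz's theorem, $W(\cdot,\alpha b,b)$ has a zero $s=b(-\alpha+o(1))$ as $b\downarrow0$. This contradicts (3.4) and proves (3.6).

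*Step 3: proof of (i).* By (3.6), some index $l$ in the sum (3.5) has $\Pi_l(-1,1)\ne0$. For this index, $\nu_l\le\nu+m$.

The coefficient of $a^{\nu_l}$ in the Taylor series of $a\mapsto W(-a,a,b)$ is a polynomial in $b$ of degree at most $m$. It is nonzero, because its coefficient of $b^l$ is $\Pi_l(-1,1)$. Fix $b\in(0,1/r_0)$ that is not one of its roots. For small $a$ the pair $(a,b)$ is feasible, and
$$
|W(-a,a,b)|\ge c\,a^{\nu+m},\qquad\max_{|s|\le3a}|W(s,a,b)|\le Ca^\nu .
$$
Lemma 6 proves (i).

*Step 4: proof of (ii).* The polynomial in (3.6) is nonzero and has degree at most $w$. Hence, for small $\alpha>0$,
$$
|\Pi(-\alpha,\alpha)|\ge c\,\alpha^w,\qquad\max_{|\sigma|\le3\alpha}|\Pi(\sigma,\alpha)|\le C\alpha^\nu .
$$
Put $a=\alpha b$ in (3.3), pass to the limit by (3.5), and use $w-\nu\le m$. $\square$

The exceptions in (i) do occur. For BDF1 with one sweep and $\beta_n=1$, the choice $\tau M=1/2$ gives BDF2, and it corresponds to $b\to2/3$. To exploit such a value one must know the preconditioner.

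### 3.3. Nonsymmetric preconditioners

One may ask whether feasibility can be weakened to the requirement that a sweep be a strict contraction in the $T$-norm. Take $X=\mathbb R^2\cong\mathbb C$ and $\tau A=aI$, and let $(\tau\mathbb M)^{-1}$ be multiplication by a complex number $b$. The scheme again acts by $S(a,b)$, and the sweep is a strict contraction exactly when
$$
|1-(r_0+a)b|<1. \tag{3.7}
$$

**Theorem 4.** *Suppose that the matrix $S(a,b)$ of a linear $m$-sweep scheme is power bounded for each $a\ge0$ and each $b\in\mathbb C$ satisfying (3.7). Then, for all $b\in(0,1/r_0)$ with at most $m$ exceptions,*
$$
\liminf_{a\downarrow0}\,\operatorname{err}(a,b)>0 .
$$

*Proof.* The scheme is robustly stable, so Lemma 5 applies, and its identity extends to complex $b$. Fix $a\in[0,1]$. The $J$ small zeros from Step 1 above are given by convergent Puiseux series in $b$.

Consider one such series that is not identically zero. Let $cb^r$ be its leading term, with $c\ne0$ and rational $r>0$. Every determination of the series is a zero of $W$. For $|\vartheta|<\pi/2$, the point $b=te^{\mathrm i\vartheta}$ satisfies (3.7) for small $t>0$. Stability therefore gives
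$$
\operatorname{Re}\big(c\,e^{\mathrm ir(\vartheta+2\pi j)}\big)\le0\qquad(|\vartheta|<\pi/2,\ j\in\mathbb Z).
$$
If $r$ is not an integer, these numbers sum to zero over a period in $j$. They then all vanish for every $\vartheta$, which is impossible. An integer $r\ge2$ is also impossible, since $r\vartheta$ then covers an interval of length at least $2\pi$. Thus $r=1$, and all small zeros are $O(|b|)$.

By the Weierstrass preparation theorem, near $(s,b)=(0,0)$ the function $W$ equals $\prod_i(s-s_i)$ times a nonvanishing analytic factor. Hence $|W|\le C(|s|+|b|)^J$. Since this holds for every $a\in[0,1]$, and $W$ is polynomial in $a$,
$$
s^{J-l}\ \text{ divides }\ W_l(s,a)\qquad(0\le l\le\min\{J,m\}). \tag{3.8}
$$

Now take $a=0$, and let $l$ be the number of series that are not identically zero. The lowest homogeneous part of $W(s,0,b)$ is a nonzero multiple of $s^{J-l}\prod_{i=1}^l(s-c_ib)$, with all $c_i\ne0$. Its coefficient of $s^{J-l}b^l$ is nonzero, so $l\le m$. By (3.8), $W_l(-a,a)$ vanishes at $a=0$ to order exactly $J-l$. As in Step 3, with at most $m$ exceptional values of $b$,
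$$
|W(-a,a,b)|\ge c\,a^{J-l}\qquad\text{for small }a>0.
$$

Moreover, $s^{J-l}$ divides $W(s,0,b)$ for small $b$, and hence for all $b$. Thus $1$ is an eigenvalue of $S(0,b)$ of algebraic multiplicity at least $J-l$. It is semisimple because $S(0,b)$ is power bounded. In a basis containing $J-l$ corresponding eigenvectors, $J-l$ columns of $e^sI-S(a,b)$ are $O(|s|+a)$. Therefore $\max_{|s|\le3a}|W(s,a,b)|\le Ca^{J-l}$. Lemma 6 completes the proof. $\square$

## 4. Examples

The following examples are analytic; we report no numerical experiments.

### 4.1. One extrapolation per step

Apply (1.3) with BDF3 and constant $\beta$ to $u'+u=0$, with $a=\tau$. Let $\bar\kappa\in(0,1)$ be the combined contraction factor of all sweeps in a step. The recursion is
$$
Rd^n+ax^n+\mu(d^n-\beta d^{n-1})=0,\qquad\mu=\tau M=(r_0+a)\frac{\bar\kappa}{1-\bar\kappa}.
$$
Up to a nonvanishing factor, and with $z=e^{-s}$,
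$$
W=(1-z)R(z)+a+\mu(1-z)(1-\beta z).
$$
At $s=-a$ this equals $\mu(1-e^a)(1-\beta e^a)+O(a^4)$, while $W=O(a)$ for $|s|\le3a$. For fixed $\bar\kappa$, Lemma 6 shows that the error does not tend to zero when $\beta<1$. It is at least $c\tau$ when $\beta=1$. Even if $M>0$ is held fixed, so that $\bar\kappa\to0$, the orders are at most one and two respectively.

The cubic predictor $y^n=x^n-D^4x^n$ replaces the last term of $W$ by $\mu(1-z)^4$, which restores third-order consistency. As $a\to\infty$, the characteristic equation divided by $a$ tends to
$$
1+\frac{\bar\kappa}{1-\bar\kappa}(1-z)^4=0 .
$$
One root is $z=1-re^{\mathrm i\pi/4}$ with $r^4=(1-\bar\kappa)/\bar\kappa$. It has $|z|<1$ exactly when $r<\sqrt2$, that is, when $\bar\kappa>1/5$. In that case the recursion has a growing mode $z^{-n}$ for all large $a$.

For a sweep with $\kappa=0.99$, this predictor needs at least $161$ sweeps per step to be stable for all $a$. Algorithm 1 is stable and of third order with three sweeps. Its error constant grows like $(1-\kappa)^{-3}$, which Theorem 3(ii) shows to be unavoidable for robustly stable three-sweep schemes.

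### 4.2. Multigrid and diagonal preconditioners

Take BDF3 with $m=3$ in the setting of Theorem 2, and let $A$ come from a spatial discretization for which $L$, $U_1$ and $U_2$ stay bounded under refinement.

Suppose first that a sweep is a symmetric multigrid cycle whose iteration matrix has spectrum in $[0,\kappa_0]$, with $\kappa_0<1$ independent of the mesh and of $\tau$. Then three cycles per step give the error $O(\tau^3)$ uniformly in the mesh. The value of $\kappa_0$ need not be small or known.

Next let $A$ be diagonally dominant, for example a graph Laplacian plus a nonnegative diagonal matrix, as in the segmentation model of [20]. Take $M=2\operatorname{diag}(A)-A$. Then $0\preceq M\preceq2\|A\|I$ and $\mathbb M$ is diagonal, so the algorithm is fully explicit. The step size condition (2.6) for the energy law does not involve $A$. By (2.4) and (2.9), the error is
$$
O\big(\tau^3+(\tau^2\|A\|)^3\big).
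$$
For $\|A\|=O(\Delta x^{-2})$ and general $p=m$, the bound is $O(\tau^m+(\tau/\Delta x)^{2m})$. This extends to every order the behavior of the Du Fort–Frankel scheme [10], which is explicit and unconditionally stable and whose error contains the term $(\tau/\Delta x)^2$.

## 5. Conclusion

Extrapolating before every sweep preserves the global convergence of the preconditioned IMEX algorithm for nonsmooth, nonconvex, level-bounded KL energies. For a quadratic implicit part, smooth trajectories and suitable starting values, it also gains one order per sweep for every feasible preconditioner, up to the order of the formula. No robustly stable linear scheme with fixed coefficients gains more, so in that class third order requires exactly three sweeps.

We have not proved high-order accuracy for nonquadratic $H$. The barriers do not apply to schemes whose coefficients depend on the step size or on spectral bounds, or to nonlinear inner solvers such as conjugate gradients.
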